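\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}[section]
\newtheorem{df}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Memorization lets recursive feature machines learn sparse parities\\ from far fewer than $d^{k-1}$ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagonal recursive feature machine alternates between kernel ridge regression and a reweighting of each input coordinate by the gradient energy of the fitted model. We ask how many samples it needs to learn a parity of $k$ out of $d$ bits. The best known guarantee for iteratively reweighted kernel machines is $d^{k-1+\delta}$, and it relies on an auxiliary statistic. For the exponential kernel and the gradient update alone, we prove that (i) at the standard bandwidth, $d^{2k/3+O(1)}$ samples suffice, with or without label noise, which improves the exponent for every $k\ge5$; (ii) the test error stays trivial for an explicit multiple of $\log d$ rounds and then drops to zero; and (iii) at a narrow bandwidth, one noiseless dataset of size $d^{(k-1)/2+\delta}$ suffices, for every $k\ge 2$. The cause is memorization. The gradient energy spent on fitting individual examples is quadratic in the weights, so it doubles a polynomially or exponentially small signal at every round. Our main tool is (iv) a deterministic equivalent for the in-sample gradient energy of each coordinate, accurate at scale $n^{-1/2}$ uniformly over all weights.
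\end{abstract}

\section{Introduction}
Suppose that labels on the cube $\{\pm1\}^d$ are given by the product of $k$ unknown coordinates. This \emph{sparse parity} problem is a standard test of feature learning, because no polynomial of degree below $k$ correlates with the label. Regression with a fixed inner-product kernel needs about $d^k$ samples \citep{mmm22}. Neural networks improve on this by finding the relevant coordinates, typically after a long plateau \citep{barak22}.

Recursive feature machines (RFMs) were introduced by \citet{rfm24} to give kernel methods the same ability. An RFM fits a kernel model, rescales the inputs using the gradients of the fit, and repeats. In experiments it can fit the training set for many rounds without generalizing and then generalize abruptly \citep{mallinar25}. In this work we follow all the rounds of the diagonal RFM on sparse parities, at sample sizes where the first fit has learned almost nothing.

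\paragraph{Notation.}
All limits are as $d\to\infty$, and $n$ is a fixed positive power of $d$, rounded up. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the fixed parameters but not on $d$. Write $\chi_A(x)=\prod_{j\in A}x_j$ and $\hat u(A)=\E[u\chi_A]$. The symbol $\|\cdot\|$ is the $L^2$ norm for functions on the cube, the Euclidean norm for vectors and the operator norm for matrices.

For a random $X$ and a deterministic $a\ge0$, we write $X\prec a$, or $X=O_\prec(a)$, if for all fixed $r\ge2$ and $\eta,D>0$,
\[
(\E|X|^r)^{1/r}\le n^\eta a+n^{-D}\quad\text{for large }d,
\]
uniformly in the weights and indices involved. For polynomially bounded $a$, this relation is preserved by products and by sums of polynomially many terms. It implies that $|X|\le n^\eta a+n^{-D}$ \emph{with overwhelming probability} (w.o.p.), meaning outside an event of probability $d^{-\omega(1)}$.

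\subsection{Problem setup}
\paragraph{Data.}
Fix $k\ge2$ and $\sigma\ge0$, and let $S\subseteq[d]$ be an unknown set of size $k$. Examples are iid, with $x$ uniform on $\{\pm1\}^d$ and $y=\chi_S(x)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$.

\paragraph{Model.}
For weights $w\in[0,\infty)^d$ and $x,x'\in\mathbb R^d$, let
\[
K_w(x,x')=\exp\Big(\sum_{j=1}^d w_j(x_jx_j'-1)\Big).
\]
Fix a ridge $\lambda>0$. Given $n$ examples with Gram matrix $K$ and label vector $y$, define
\begin{equation}\label{eq:fit}
\alpha=(K+\lambda I)^{-1}y,\qquad f=\sum_{i=1}^n\alpha_iK_w(\cdot,x_i),\qquad I_j=\frac1n\sum_{i=1}^n(\partial_jf(x_i))^2 .
\end{equation}

\begin{df}[Diagonal RFM]
Choose a total mass $\beta>0$ and set $w^0_j=\beta/d$. In round $t=0,1,\dots$, compute $f_t$ and $I_1,\dots,I_d$ from \eqref{eq:fit} with $w=w^t$, and put
\[
w^{t+1}_j=\beta I_j\Big/\sum_{l}I_l .
\]
The machine is \emph{online} if every round uses $n$ fresh examples, and \emph{offline} if all rounds use the same $n$ examples.
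\end{df}

The choice $\beta=1$ is the standard high-dimensional scaling, in which the first kernel is a fixed function of $x^\top x'/d$. The online machine is then the algorithm $\mathrm{IRKM}(0)$ of \citet{zhu25}, with its additive safeguard set to zero (see Remark~\ref{rmk:safe}).

\subsection{Prior works}
\paragraph{Can gradients find features that the fit has not learned?}
The closest work is \citet{zhu25}. They estimate $I_j$ on the cube up to an additive error $O(1/d)$. For a parity, their signal term is $(n/d^k)^2$, which exceeds this error only when $n\gg d^{k-1/2}$. They therefore add a second statistic, based on the derivative of the RKHS norm in the weights. With it, a bounded number of rounds learns any sparse function of leap complexity $k$ from $d^{k-1+\delta}$ samples. This leaves open whether the iteration can succeed below $d^{k-1}$, and what the gradient update achieves alone.

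\citet{zhu26} prove subspace recovery from the gradients of one fit, once $n\ge d^{k+\delta}$ and the terms of degree at most $k$ reveal the subspace. For linear RFMs, the iteration is analyzed by \citet{linrfm} and \citet{cheng26}.

\paragraph{Other learners.}
Sign-SGD on a small network learns parities from $\widetilde O(d^{k-1})$ samples \citep{kou24}; see also \citet{abbe23}. Fewer samples suffice with much greater width or training time \citep{edelman23,suzuki23}, or with special-purpose methods such as exhaustive search. For Gaussian multi-index models, a kernel U-statistic attains the exponent $k/2$ \citep{damian25}.

\paragraph{Deterministic equivalents.}
Describing kernel regression by an effective ridge and one shrinkage factor per eigenmode is a known technique \citep{canatar21,simon23}. Non-asymptotic versions for the test and training errors appear in \citet{ms24}. Our formula is of this type, but it concerns derivatives at the training points. These contain an extra term, which carries our signal.

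\subsection{Gradient energy, coordinate by coordinate}
The sum $\sum_jI_j$ is the squared Sobolev-seminorm of $f$ with respect to the empirical measure. \citet{dohmatob21} showed that memorizing noisy labels forces kernel models to carry such energy at the population level, by bounding it through a quadratic form in the fitted coefficients. When $n\ll d^k$, a parity looks like noise to the kernel, so memorization can account for nearly all the energy. The next weights are determined by how this energy is divided among the coordinates, and this division is what we compute.

\subsection{Summary of main contributions}
\begin{itemize}
\item[--] \emph{A law for the gradient energy.} Theorem~\ref{thm:law} gives an explicit approximation of each $I_j$ for all weights of total mass one. It needs no spectral gap.
\item[--] \emph{Standard bandwidth.} Theorem~\ref{thm:main} shows that the online machine learns with sample exponent $\lceil(2k-1)/3\rceil+\frac12+\delta$, and determines the number of rounds to first order. Theorem~\ref{thm:stall} shows that the machine stalls at sample sizes where the energy is not quadratic in the weights.
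\item[--] \emph{Narrow bandwidth.} Theorem~\ref{thm:narrow} shows that the offline machine with $\beta=\sqrt d$ learns with exponent $(k-1)/2+\delta$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Method & Exponent & $k=5$ & $k=8$ & $k=20$\\
\midrule
Fixed kernel & $k$ & 5 & 8 & 20\\
\citet{zhu25} & $k-1$ & 4 & 7 & 19\\
Theorem~\ref{thm:main} & $\lceil(2k-1)/3\rceil+1/2$ & 3.5 & 5.5 & 13.5\\
Theorem~\ref{thm:narrow} (noiseless) & $(k-1)/2$ & 2 & 3.5 & 9.5\\
\bottomrule
\end{tabular}
\caption{Exponent of $d$ in the total number of samples, up to an arbitrarily small $\delta>0$.}
\end{table}

\section{Preliminaries}
\subsection{Warmup: a pure memorizer}
Suppose the kernel vanishes between distinct training points. Then $\partial_jf(x_i)=w_jx_{ij}y_i/(1+\lambda)$, so $I_j$ is proportional to $w_j^2$. Every log-ratio $\log(w_j/w_{j'})$ doubles in each round, and uniform weights are an unstable fixed point. A very small initial bias towards $S$ will therefore grow to order one. To decide the outcome, this bias has to exceed only the \emph{fluctuations} of the $I_j$, which are much smaller than their common value.

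\subsection{Fourier form of the kernel}
Let $\theta_j=\tanh w_j$, $\theta^A=\prod_{j\in A}\theta_j$ and $Z=\prod_je^{-w_j}\cosh w_j\in[e^{-\beta},1]$. On the cube,
\begin{equation}\label{eq:mercer}
K_w(x,x')=Z\prod_j(1+\theta_jx_jx'_j)=\sum_{A\subseteq[d]}\mu_A\chi_A(x)\chi_A(x'),\qquad \mu_A=Z\theta^A,\qquad\sum_A\mu_A=1 .
\end{equation}
The operator $x_j\partial_j$ replaces the $j$th factor by $w_j(\theta_j+x_jx_j')$. On combinations of kernel sections, it therefore multiplies the Fourier coefficient at $A$ by
\begin{equation}\label{eq:ell}
\ell_{j,A}=\begin{cases}\ell^+(w_j),& j\in A,\\ \ell^-(w_j),& j\notin A,\end{cases}
\qquad \ell^+(v)=\frac{v}{\tanh v},\qquad \ell^-(v)=v\tanh v .
\end{equation}

\section{Law of gradient energy for arbitrary weights}
Given an effective ridge $\tau>0$, define
\[
m_A=\frac{n\mu_A}{\tau+n\mu_A},\qquad q_j=\frac1n\sum_A\ell_{j,A}m_A,\qquad
b_j=\ell_{j,S}m_S+q_j+\Big(\frac1n\sum_A\ell_{j,A}^2m_A^2\Big)^{1/2}.
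\]
We write $m$ for the vector $(m_A)_A$. Note that $\|m\|^2\le\sum_Am_A\le n/\tau$.

\begin{thm}[In-sample gradient energy]\label{thm:law}
Let $w$ be any deterministic weight vector with $\sum_jw_j=1$. There are deterministic numbers $\tau\in[\lambda,\lambda+1]$ and $V\ge0$, with $(1-m_S)^2-o(1)\le V\prec1$, such that the following hold uniformly in $w$.
\begin{enumerate}
\item[(a)] For every $j$, we have $I_j\prec b_j^2$ and $|I_j-F_j|\prec b_j/\sqrt n$, where
\begin{equation}\label{eq:F}
F_j=\big(\ell_{j,S}m_S+q_j(1-m_S)\big)^2+\sigma^2q_j^2+\frac Vn\sum_A(\ell_{j,A}-q_j)^2m_A^2 .
\end{equation}
\item[(b)] $\|f-m_S\chi_S\|\prec\|m\|/\sqrt n$. If $\sigma=0$, then also $\|f-\chi_S\|\prec1/(n\mu_S)$.
\item[(c)] $f(x_i)=\big(\frac1n\sum_Am_A\big)y_i+O_\prec(m_S+\|m\|/\sqrt n)$ for every $i$.
\end{enumerate}
\end{thm}

All proofs are in the appendix. To read \eqref{eq:F}, take nearly uniform weights and $d^p\ll n\ll d^{p+1}\le d^{k-1}$. The last term is the energy due to memorization. Up to the factor $V$, its order is
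\begin{equation}\label{eq:two}
d^{p-1}/n+nw_j^2/d^p .
\end{equation}
The quadratic part dominates when $n\gg d^{p+1/2}$, and the warmup mechanism then applies.

For $j\in S$, the first term of \eqref{eq:F} contains $m_S^2\asymp(n/d^k)^2$, the signal used by \citet{zhu25}. It also contains the cross term $2q_jm_S\asymp n/d^{k+1}$, which is much larger. This term arises because the gradients are evaluated at the points that were fitted. In the quadratic regime it exceeds the error $b_j/\sqrt n\asymp d^{-p/2-1}$ as soon as $n\gg d^{k-p/2}$. Balancing this condition against $n\approx d^{p+1/2}$ gives the exponent $2k/3$.

\section{Learning parities at the standard bandwidth}
\begin{thm}[Plateau, then learning]\label{thm:main}
Fix $k\ge5$, an integer $p$ with $(2k-1)/3\le p\le k-2$, and numbers $\delta\in(0,1/3]$ and $\varepsilon\in(0,1)$. Run the online machine with $\beta=1$ and $n=\lceil d^{p+1/2+\delta}\rceil$, and set
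\[
t_\star=(k-p-1)\log_2d .
\]
There is $c>0$ such that the following hold w.o.p.
\begin{enumerate}
\item[(a)] For every $t\le(1-\varepsilon)t_\star$, we have $\|f_t\|\le d^{-c}$. If $\sigma=0$, each of these models nevertheless has the correct sign on all its training examples.
\item[(b)] There is a round $T\le(1+\varepsilon)t_\star$ with $\|f_T-\chi_S\|\le d^{-c}$.
\item[(c)] If $\sigma=0$, then $\|f_t-\chi_S\|\le d^{-c}$ for all $T\le t\le d$.
\end{enumerate}
\end{thm}

With the smallest admissible $p$, the rounds up to $T$ use $O(d^{2k/3+5/6+\delta}\log d)$ examples in total.

\paragraph{The quadratic term is needed.}
When the first term of \eqref{eq:two} dominates, the energy hardly depends on the weights, and the signal is erased at each round.

\begin{thm}[Stalling]\label{thm:stall}
Let $2\le p\le k-2$ be an integer and let $n=\lceil d^\gamma\rceil$ with $p<\gamma<p+1/2$. For the online machine with $\beta=1$, there is $c>0$ such that w.o.p.\ $\|f_t\|\le d^{-c}$ for all $t\le d$.
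\end{thm}

\begin{rmk}\label{rmk:safe}
\citet{zhu25} add a safeguard to every $I_j$ before normalizing. A safeguard in $[0,n^{-2}]$ is smaller than all the errors tolerated in Appendix~\ref{app:dyn}, so it does not affect Theorems~\ref{thm:main} and~\ref{thm:stall}.
\end{rmk}

\section{Learning parities at a narrow bandwidth}
A narrower kernel is closer to a pure memorizer. It needs fewer examples and more rounds, and it can reuse its data.

\begin{thm}[One dataset]\label{thm:narrow}
Fix $k\ge2$ and $\delta>0$, and let $\sigma=0$. Run the offline machine with $\beta=\sqrt d$ and $n=\lceil d^{(k-1)/2+\delta}\rceil$. With probability tending to one, there is a round $T=\sqrt d/\ln2+O(\log d)$ at which
\[
\max_{x\in\{\pm1\}^d}|f_T(x)-\chi_S(x)|=o(1).
\]
\end{thm}

Here the amplified quantity is a pairwise U-statistic. To leading order, it is the off-diagonal part of the auxiliary statistic of \citet{zhu25}. The gradient update already contains it, and no separate step is needed to compute it.

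\section{Conclusion}
The diagonal RFM learns sparse parities from polynomially fewer than $d^{k-1}$ samples, with a saving in the exponent that is linear in $k$. Memorization plays two roles. It creates an in-sample signal that is linear in the learned coefficient $m_S$, and it amplifies that signal from round to round.

\paragraph{Limitations and future directions.}
\begin{itemize}
\item[(1)] \emph{Scope.} We treat one parity, the exponential kernel and diagonal weights. The $d^{k-1+\delta}$ bound of \citet{zhu25} covers more kernels and all sparse targets of leap $k$. Our argument also uses the exact symmetry of the input law.
\item[(2)] \emph{Optimality.} We do not prove that either exponent is optimal for its bandwidth.
\item[(3)] \emph{Precision.} Theorem~\ref{thm:narrow} assumes exact arithmetic and amplifies differences of size about $e^{-\sqrt d}$. Theorem~\ref{thm:main} involves only polynomially small differences.
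\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:law}}
By continuity we may assume that all weights are positive. Fix $j$, drop it from $\ell_{j,A}$, $q_j$ and $b_j$, and set $L=\diag(\ell_A)$. We have $0\le\ell_A\le2$ and $b\lesssim1$. For every $\tau\in[\lambda,\lambda+1]$, we have $m_A\asymp\min(1,n\mu_A)$. Products such as $hm$ are entrywise.

\subsection{Tools}
We use three standard inequalities, with $r\ge2$.
\begin{itemize}
\item \emph{Hypercontractivity} \citep[Ch.~9]{od}. Every function $u$ on a cube satisfies $\|u\|_{L^r}^2\le\sum_A(r-1)^{|A|}\hat u(A)^2$.
\item \emph{Matrix Bernstein} \citep[Thm.~7.3.1]{tropp}. Let $X_i$ be independent, centered and symmetric, with $\|X_i\|\le a$ and $\sum_i\E X_i^2\preceq W$. For $u\ge\|W\|^{1/2}+a/3$,
\[
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge u\Big)\le\frac{8\tr W}{\|W\|}\exp\Big(-\frac{u^2/2}{\|W\|+au/3}\Big).
\]
\item \emph{Burkholder's inequality} \citep{burk}. Martingale differences in a Hilbert space satisfy $\|\sum_iX_i\|_{L^r}\le C_r(\sum_i\|X_i\|_{L^r}^2)^{1/2}$.
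\end{itemize}
Suppose $Y$ is a symmetric function of at most $n$ iid examples, and $Y'$ does not depend on the last one. Each Doob martingale difference of $Y$ has $L^r$ norm at most $2\|Y-Y'\|_{L^r}$. Hence
\begin{equation}\label{eq:burk}
Y-Y'\prec a\quad\Longrightarrow\quad Y-\E Y\prec\sqrt n\,a .
\end{equation}

\begin{lm}\label{lm:hyper}
Let $u$ be a random function with $\hat u(A)^2\le Y\mu_A$ for all $A$, where $Y\prec n^C$. If $\|u\|\prec a$, then $u(x)\prec a$ at an independent uniform point $x$. The same holds for functions of two independent points with $\hat u(A,B)^2\le Y\mu_A\mu_B$.
\end{lm}
\begin{proof}
For $t>0$ we have $\sum_At^{|A|}\mu_A\le\prod_l(1+t\theta_l)\le e^t$. Take $t=(r-1)^{1/\eta}$. Hypercontractivity and H\"older's inequality give $\|u\|_{L^r}^2\le\|u\|^{2(1-\eta)}(Ye^{2t})^\eta$ in both cases. Put $a_r=(\E\|u\|^r)^{1/r}$. A second use of H\"older's inequality gives $(\E|u(x)|^r)^{1/r}\le a_r^{1-\eta}n^{(C+1)\eta}$ for large $d$. This is at most $a_rn^{(C+1+2D)\eta}$ if $a_r\ge n^{-2D}$. Otherwise it is at most $n^{-D}$, for small $\eta$.
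\end{proof}

\subsection{Leave-one-out identities and a priori bounds}
Identify functions with their vectors of Fourier coefficients, so that $\chi_A$ is the basis vector $e_A$. Let $\phi(x)=(\chi_A(x))_A$, let $\Phi$ have rows $\phi(x_i)^\top$, and let $\Lambda=\diag(\mu_A)$. For a matrix $Q$, write $Q(x,z)=\phi(x)^\top Q\phi(z)$. Define
\[
R=(\Lambda^{-1}+\Phi^\top\Phi/\lambda)^{-1}\preceq\Lambda,\qquad\text{so that}\qquad f=R\Phi^\top y/\lambda=\Lambda\Phi^\top\alpha .
\]
A prime indicates that the last example $(z,y_z)$ has been removed. Put $\omega=\lambda+R'(z,z)\ge\lambda$. The Sherman--Morrison formula and the identity $\lambda\alpha_z=y_z-f(z)$ give
\begin{equation}\label{eq:loo}
\begin{gathered}
R=R'-\frac{R'\phi(z)\phi(z)^\top R'}{\omega},\qquad \frac{R\phi(z)}\lambda=\frac{R'\phi(z)}\omega,\\
f=f'+\alpha_zR'\phi(z),\qquad\alpha_z=\frac{y_z-f'(z)}\omega .
\end{gathered}
\end{equation}
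For the sample of size $n$, we define
\[
\tau=\E\omega=\lambda+\E\tr R'\in[\lambda,\lambda+1],\qquad V=\tau^2\E\alpha_z^2 .
\]

Multiplying every $x_i$ coordinatewise by a fixed point $a$ of the cube preserves the law of the design. It multiplies $R_{AB}$ by $\chi_A(a)\chi_B(a)$. Thus $\E R$ is diagonal, and $\E f=(I-\E R\,\Lambda^{-1})e_S$ is a multiple of $\chi_S$.

\begin{lm}\label{lm:apriori}
Let $H=\diag(h_A)$ be deterministic with $|h_A|\le C$. Let $x,x'$ be independent uniform points, independent of the sample. The following hold for every sample size $n'=n-O(1)$.
\begin{enumerate}
\item[(i)] For one random variable $\Theta\prec1$ and all $A$,
\[
\|R\|\le\Theta/n,\qquad\|R\Phi^\top\|+\|RL\Phi^\top\|\le\Theta/\sqrt n,\qquad\|Re_A\|\le\Theta m_A/n .
\]
\item[(ii)] Both $(HR)(x,x')$ and $\|HR\phi(x)\|$ are $O_\prec(\|hm\|/n)$. Also $f(x)\prec1$ and $\alpha_i\prec1$.
\item[(iii)] $(HR)(x,x)=\sum_Ah_A\E R_{AA}+O_\prec(\|hm\|/n)$, and $\|H(f-\E f)\|\prec\|hm\|/\sqrt n$.
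\item[(iv)] Both $\|Hf\|$ and $(Hf)(x)$ are $O_\prec(|h_S|m_S+\|hm\|/\sqrt n)$.
\item[(v)] $(LR)(x,x)\prec b$, and $(Lf)(x_i)\prec b$ at every training point.
\end{enumerate}
\end{lm}
\begin{proof}
(i) Let $t=n^\eta$ with $0<\eta<1$. Put $\Sigma=\Lambda^{1/2}\Phi^\top\Phi\Lambda^{1/2}$ and $Q=(n'\Lambda+tI)^{-1/2}\Lambda^{1/2}$. Then $\|Q\phi(x_i)\|^2\le1/t$. Apply matrix Bernstein to the matrices $Q\phi(x_i)\phi(x_i)^\top Q-Q^2$, with $W=n'Q^2/t$. Here $\tr W\le n/t^2$, and $1/(2t)\le\|W\|\le1/t$ because $\mu_\emptyset\ge e^{-1}$. We obtain, w.o.p.,
\[
\tfrac12(n'\Lambda+tI)\preceq\Sigma+tI\preceq\tfrac32(n'\Lambda+tI).
\]
Let $\Gamma=\Lambda(I+n\Lambda)^{-1}$. Since $R=\Lambda^{1/2}(I+\Sigma/\lambda)^{-1}\Lambda^{1/2}$, both $\|\Gamma^{-1/2}R\Gamma^{-1/2}\|$ and $\|\Phi\Gamma^{1/2}\|^2$ are $O(t)$ on this event. Both are always at most $n+1$, so both are $O_\prec(1)$.

By \eqref{eq:ell}, $\Phi L$ is a bounded linear combination of $\Phi$ and the feature matrix of the design with bit $j$ flipped. That design is also iid uniform, so $\|\Phi L\Gamma^{1/2}\|\prec1$. The first two bounds now follow from $\|\Gamma\|\le1/n$. For the third, combine $\|Re_A\|\le\|R\|$ with
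\[
Re_A=\mu_A(e_A-R\Phi^\top\Phi e_A/\lambda),\qquad\|\Phi e_A\|\le\sqrt n .
\]

(ii) By (i), the Frobenius norm of $HR$ is $O_\prec(\|hm\|/n)$. Since $0\preceq R\preceq\Lambda$, we have $R_{AB}^2\le\mu_A\mu_B$. Lemma~\ref{lm:hyper} gives the first bound, and Jensen's inequality gives the second. Next, $\|f\|\le\|R\Phi^\top\|\|y\|/\lambda\prec1$ and $|\hat f(A)|\le\mu_A\sqrt n\|y\|/\lambda$. Lemma~\ref{lm:hyper} gives $f(x)\prec1$, and \eqref{eq:loo} then gives $\alpha_i\prec1$.

(iii) Removing an example changes $(HR)(x,x)$ by $(HR')(x,z)R'(x,z)/\omega$. This is $O_\prec(\|hm\|n^{-3/2})$, by (ii) and $\|m\|\lesssim\sqrt n$. It changes $Hf$ by $\alpha_zHR'\phi(z)$, whose norm is $O_\prec(\|hm\|/n)$. Apply the martingale bound \eqref{eq:burk}. In the first case, apply it conditionally on $x$ and integrate the moments over $x$.

(iv) By symmetry and \eqref{eq:loo},
\begin{equation}\label{eq:meanS}
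\E\hat f(S)=n'\,\E\big[y_z(R'\phi(z))_S/\omega\big].
\end{equation}
This is $O_\prec(m_S)$ by (i) and Cauchy--Schwarz. Now use (iii) and Lemma~\ref{lm:hyper}.

(v) Since $\ell_A\ge0$, (i) gives $\sum_A\ell_A\E R_{AA}\prec q$. The first claim follows from (iii). The second follows from $(Lf)(z)=(Lf')(z)+\alpha_z(LR')(z,z)$ and (iv).
\end{proof}

\subsection{First and second moments of the fit}
In this subsection the full sample has size $n$. By Lemma~\ref{lm:apriori}(iii) with $h\equiv1$,
\begin{equation}\label{eq:omega}
1/\omega=1/\tau+O_\prec(n^{-1/2}),\qquad\tau\alpha_z=y_z-f'(z)+O_\prec(n^{-1/2}).
\end{equation}

\begin{lm}\label{lm:first}
Uniformly in $A$, we have $\E R'_{AA}=(\tau m_A/n)(1+O_\prec(n^{-1/2}))$. Both $\E\hat f(S)$ and $\E\hat f'(S)$ equal $m_S(1+O_\prec(n^{-1/2}))$.
\end{lm}
\begin{proof}
Take the expected $(A,A)$ entry of $R\Lambda^{-1}+R\Phi^\top\Phi/\lambda=I$, and use \eqref{eq:loo}:
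\[
\E R_{AA}/\mu_A+n\,\E\big[\chi_A(z)(R'\phi(z))_A/\omega\big]=1 .
\]
By Lemma~\ref{lm:apriori}(i), $\E(R'\phi(z))_A^2\le(m_A/n)^2\,\E\Theta^2$. Hence replacing $R_{AA}$ by $R'_{AA}$ changes the left side by $O_\prec(1/n)$. By Cauchy--Schwarz, replacing $1/\omega$ by $1/\tau$ changes it by $O_\prec(n^{-1/2})$. Averaging over $z$ now gives
\[
(1/\mu_A+n/\tau)\,\E R'_{AA}=1+O_\prec(n^{-1/2}),
\]
which is the first claim. The same replacement in \eqref{eq:meanS} gives $\E\hat f(S)=(n/\tau)\E R'_{SS}+m_SO_\prec(n^{-1/2})$. Finally, $\E|\hat f(S)-\hat f'(S)|=\E|\alpha_z(R'\phi(z))_S|=m_SO_\prec(1/n)$.
\end{proof}

\begin{lm}\label{lm:second}
Let $0\le h_A\le C$ and $a=h_Sm_S+\|hm\|/\sqrt n$. Then
\[
\E\sum_Ah_A\hat f'(A)^2=h_Sm_S^2+\frac Vn\sum_Ah_Am_A^2+O_\prec(a/\sqrt n).
\]
\end{lm}
\begin{proof}
Let $M=\diag(m_A)$ and $\widetilde H=H(I-M)$. We have $(1-m_A)\mu_A=\tau m_A/n$ and $f=\Lambda\Phi^\top\alpha$. Therefore $\langle f,\widetilde Hf\rangle=(\tau/n)\sum_i\alpha_i(HMf)(x_i)$. Taking expectations and using \eqref{eq:loo},
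\begin{equation}\label{eq:sc}
\E\langle f,\widetilde Hf\rangle=\tau\E[\alpha_z(HMf')(z)]+\tau\E[\alpha_z^2(HMR')(z,z)].
\end{equation}
By \eqref{eq:omega}, Lemma~\ref{lm:apriori}(iv) and Lemma~\ref{lm:first}, the first term on the right is
\[
h_Sm_S^2-\E\langle f',HMf'\rangle+O_\prec(a/\sqrt n).
\]
By Lemma~\ref{lm:apriori}(iii) and Lemma~\ref{lm:first}, the second is $(V/n)\sum_Ah_Am_A^2+O_\prec(a/\sqrt n)$. Here we used $\frac1n\sum_Ah_Am_A^2\le\|hm\|\|m\|/n\lesssim a$.

On the left of \eqref{eq:sc}, replacing $f$ by $f'$ changes the value by
\[
2\E[\alpha_z(R'\widetilde Hf')(z)]+\E[\alpha_z^2\langle R'\phi(z),\widetilde HR'\phi(z)\rangle].
\]
The first term is $O_\prec(a/n)$, because $\|R'\|\|\widetilde Hf'\|\prec a/n$. The second is $O_\prec(\|m\|\|hm\|/n^2)=O_\prec(a/n)$. Since $\widetilde H+HM=H$, rearranging \eqref{eq:sc} proves the lemma.
\end{proof}

\subsection{Completing the proof}
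By \eqref{eq:omega}, $V=\sigma^2+\E\|f'-\chi_S\|^2+O_\prec(n^{-1/2})$. The bounds on $V$ follow from Lemmas~\ref{lm:apriori}(ii) and~\ref{lm:first}.

The first claim of (b) follows from Lemmas~\ref{lm:apriori}(iii) and~\ref{lm:first}. The second follows from Lemma~\ref{lm:apriori}(i), because $\chi_S-f=Re_S/\mu_S$ when $\sigma=0$. For (c), write $f(z)=f'(z)+\alpha_zR'(z,z)$. Then use \eqref{eq:omega}, Lemma~\ref{lm:apriori}(iv), and $R'(z,z)=(\tau/n)\sum_Am_A+O_\prec(n^{-1/2})$.

It remains to prove (a). Since $x_{ij}^2=1$, we have $I_j=\frac1n\sum_i(Lf)(x_i)^2$. Lemma~\ref{lm:apriori}(v) gives $I_j\prec b^2$.

\paragraph{The mean.}
Lemmas~\ref{lm:apriori}(iii) and~\ref{lm:first} give $(LR')(z,z)=\tau q+O_\prec(b/\sqrt n)$. Hence, by \eqref{eq:loo} and \eqref{eq:omega},
\[
(Lf)(z)=(Lf')(z)+q\,(y_z-f'(z))+O_\prec(b/\sqrt n).
\]
Squaring and taking expectations,
\[
\E I_j=\E\sum_A(\ell_A-q)^2\hat f'(A)^2+2q(\ell_S-q)\E\hat f'(S)+q^2(1+\sigma^2)+O_\prec(b^2/\sqrt n).
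\]
Apply Lemma~\ref{lm:second} with $h_A=(\ell_A-q)^2\lesssim\ell_A+q$, for which $a\lesssim b$. Together with Lemma~\ref{lm:first}, this gives $\E I_j=F_j+O_\prec(b/\sqrt n)$.

\paragraph{The fluctuation.}
Let $v=\Phi'Lf'$, so that $\|v\|\prec\sqrt n\,b$. By \eqref{eq:loo},
\[
nI_j-\|v\|^2=(Lf)(z)^2+2\alpha_zu(z)+\alpha_z^2\sum_{i<n}(LR')(x_i,z)^2,\qquad u=R'L\Phi'^\top v .
\]
The first term is $O_\prec(b^2)$. Lemma~\ref{lm:apriori}(i) gives $\|u\|\prec b$. Cauchy--Schwarz for the form $R'\preceq\Lambda$ gives $\hat u(A)^2\le4n\|v\|^2\mu_A$. Thus $u(z)\prec b$ by Lemma~\ref{lm:hyper}.

For the last term, let $R''$ omit $x_i$ as well as $z$. By Lemma~\ref{lm:apriori}(ii) and (v),
\[
(LR')(x_i,z)=(LR'')(x_i,z)-\frac{(LR'')(x_i,x_i)\,R''(x_i,z)}{\lambda+R''(x_i,x_i)}\prec\frac b{\sqrt n}.
\]
Altogether $nI_j-\|v\|^2\prec b$. Since $v$ does not depend on the last example, \eqref{eq:burk} gives $I_j-\E I_j\prec b/\sqrt n$. \qed

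\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:stall}}\label{app:dyn}
Each round uses fresh data, so Theorem~\ref{thm:law} applies conditionally on $w^t$. A union bound covers all coordinates, all examples and the first $d$ rounds. The statements about the iterates below hold on this event of overwhelming probability.

\subsection{Three consequences of Theorem~\ref{thm:law}}
First, $\sum_{A\ni j}\mu_A\le w_j$. Hence $q_j\lesssim w_j$ and $b_j^2\lesssim\one_{j\in S}\,m_S^2+w_j$, so $\sum_jI_j\prec1$. If $m_S>1/2$, then $F_j\ge1/4$ for $j\in S$, because $\ell^+\ge1$. For every fixed $\eta>0$, it follows that
\begin{equation}\label{eq:absorb}
m_S>\tfrac12\text{ in round }t\quad\Longrightarrow\quad\min_{j\in S}I_j\ge\tfrac15\ \text{ and }\ \min_{j\in S}w_j^{t+1}\ge d^{-\eta}.
\end{equation}

Second, suppose $m_S\le1/2$. Then $V\ge1/5$. Moreover $\|\ell_jm\|\le\|(\ell_j-q_j)m\|+Cq_j\sqrt n$, where $\ell_j=(\ell_{j,A})_A$. Therefore
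\begin{equation}\label{eq:rel}
b_j^2\lesssim F_j\prec b_j^2,\qquad I_j/F_j=1+O_\prec\big((nF_j)^{-1/2}\big)\ \text{ whenever }nF_j\ge1 .
\end{equation}

Third, $m_A\le m_{A\setminus S}$. If $w_j\le\bar w$ for all $j\notin S$, then $\sum_{j\notin S}\theta_j^2\le\bar w$. Using $m_A\le1$ for $|A|\le p$ and $m_A\lesssim n\theta^A$ otherwise, we get
\begin{equation}\label{eq:var}
\|m\|^2/n\lesssim d^p/n+n\bar w^{\,p+1}.
\end{equation}

\subsection{One round squares the weights}
Assume the hypotheses of Theorem~\ref{thm:main}. Put $\zeta=1/2-\delta$, so that $n\asymp d^{p+1-\zeta}$. Fix $\eta>0$ so small that
\[
\eta<\delta/4,\qquad3\eta<\varepsilon,\qquad(p+1)\eta<\zeta,\qquad k(2\delta+3\eta)<p+1/2 .
\]
The last condition can be met because $2k\delta\le2k/3<p+1/2$. Call $w$ \emph{regular} if
\[
m_S\le\tfrac12,\qquad\tfrac1{2d}\le w_j\le\tfrac2d\quad(j\notin S),\qquad\tfrac1{2d}\le w_j\le d^{-1+\zeta-\eta}\quad(j\in S).
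\]

\begin{lm}\label{lm:square}
For regular $w$, we have $F_j\gtrsim n/d^{p+2}$ for all $j$. Moreover, there are numbers $\pi_j\ge0$, vanishing for $j\notin S$, such that:
\begin{enumerate}
\item[(i)] $\log(F_j/F_{j'})=(2+O(d^{-c}))\log(w_j/w_{j'})+\pi_j-\pi_{j'}$ for all $j,j'$;
\item[(ii)] $|\log(F_j/F_{j'})|\le(2+O(d^{-c}))\,|\log(w_j/w_{j'})|$ for $j,j'\in S$;
\item[(iii)] if all weights are at most $2/d$, then $\pi_j\asymp d^{p+1-k}/V$ for $j\in S$.
\end{enumerate}
\end{lm}
\begin{proof}
Fix $w$ and $j\ne j'$. We express $F_j$ and $F_{j'}$ through common functions of a variable $v$ that ranges between $w_j$ and $w_{j'}$. The numbers $\tau$, $V$, $m_A$ and $\theta_l$ keep their values at $w$ throughout. Write $G\simeq av^s$ if
\[
G(v)=av^s(1+O(d^{-c}))\qquad\text{and}\qquad vG'(v)=av^s(s+O(d^{-c})).
\]

Let $\psi(u)=u/(1+u)$ and $\rho=nZ/\tau\asymp n$, so that $m_A=\psi(\rho\theta^A)$. For $s\in\{1,2\}$, define
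\[
M_s(v)=\sum_{B\subseteq[d]\setminus\{j,j'\}}\Big[\psi(\rho\theta^B\tanh v)^s+\psi(\rho\theta^B\theta_j\theta_{j'})^s\Big].
\]
Then $M_s(w_j)=\sum_{A\ni j}m_A^s$, and likewise for $j'$. Call $B$ \emph{main} if $|B|\ge p$ and $B\cap S=\emptyset$. Let $E_s$ be the sum of $(\theta^B)^s$ over main sets, so that $E_1\asymp1$ and $E_2\asymp d^{-p}$. We claim that
\begin{equation}\label{eq:Ms}
M_s\simeq E_s\rho^sv^s .
\end{equation}
For main sets, $\rho\theta^B\tanh v=O(d^{-\eta})$. Their first summands therefore satisfy \eqref{eq:Ms} on their own. The remaining terms are smaller by a power of $d$:
\begin{itemize}
\item Sets with $|B|<p$ contribute $O(d^{p-1})$, whereas $E_s\rho^sv^s\gtrsim d^{p-1+2\delta}$.
\item For sets with $|B|\ge p$ that meet $S$, use $\psi(u)\le u$. The sum of $(\theta^B)^s$ over these sets is at most
\[
\Big(\sum_{l\in S}\theta_l^s\Big)\sum_{r\ge p-1}\frac1{r!}\Big(\sum_l\theta_l^s\Big)^r\lesssim d^{-2\delta}E_s ,
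\]
because $\theta_l\le d^{-1/2-\delta}$ on $S$ and $\sum_l\theta_l^2\lesssim1/d$.
\item For the second summands with $|B|\ge p$, use $\psi(u)\le u$ and $\theta_j\theta_{j'}\le vd^{-1/2}$.
\end{itemize}
Their derivatives are negligible too, since $0\le u(\psi^s)'(u)\le s\psi(u)^s$. This proves \eqref{eq:Ms}.

With $\ell^\pm=\ell^\pm(v)$, define
\begin{align*}
q(v)&=\tfrac1n\Big[(\ell^+-\ell^-)M_1(v)+\ell^-\textstyle\sum_Am_A\Big],\\
N(v)&=(\ell^-m_S+q(1-m_S))^2+\sigma^2q^2+\tfrac Vn(\ell^--q)^2\|m\|^2+\tfrac Vn\big[(\ell^+-q)^2-(\ell^--q)^2\big]M_2(v),\\
P(v)&=(\ell^+-\ell^-)\,m_S\,\big[(\ell^++\ell^-)m_S+2q(1-m_S)\big].
\end{align*}
By \eqref{eq:F}, $F_l=N(w_l)+\one_{l\in S}P(w_l)$ for $l\in\{j,j'\}$. Set $\pi_l=\log(F_l/N(w_l))$. This does not depend on the other index of the pair.

The functions $\ell^+-1$ and $\ell^-$, and $v$ times their derivatives, are $O(v^2)$. Hence $q\simeq(\rho E_1/n)v$, with $\rho E_1/n\asymp1$. The first three terms of $N$, and $v$ times their derivatives, are thus $O(Vv^2)$. The last term has order $Vv^2n/d^p$, which is larger by a power of $d$. Consequently
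\[
N\simeq(VE_2\rho^2/n)\,v^2,\qquad P(v)\asymp m_S(m_S+v),\qquad|vP'(v)|\le(1+O(d^{-c}))P(v).
\]
This gives the lower bound on $F_j$. Integrating $vN'/N$ and $v(N+P)'/(N+P)$ with respect to $\log v$ gives (i) and (ii). In case (iii), $m_S\asymp n/d^k\le1/d$, so $P/N\asymp(n/d^{k+1})/(Vn/d^{p+2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Put $s_0=d^{p+1-k}$, $s_1=s_0d^{-\eta}$ and $\nu=s_0d^{-\delta/2}$. The hypothesis $3p\ge2k-1$ says exactly that $s_0\ge d^{-(p-1)/2}$. For regular weights, $(nF_j)^{-1/2}\lesssim d^{-(p-1)/2-\delta}$. So \eqref{eq:rel} gives $|\log(I_j/F_j)|\le\nu$ in every regular round.

\paragraph{Step 1: the plateau.}
Let $G_t=\max_{j,j'}\log(w_j^t/w_{j'}^t)$. While $G_t\le1/2$, all weights lie in $[1/(2d),2/d]$ and $w^t$ is regular. Lemma~\ref{lm:square} then gives $G_{t+1}\le(2+Cd^{-c})G_t+Cs_0$. Hence $G_t\lesssim2^ts_0=o(1)$ for $t\le(1-\varepsilon)t_\star$.

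In these rounds $m_S\lesssim1/d$, and $\|m\|^2/n\lesssim d^{-\zeta}$ by \eqref{eq:var}. Also $\frac1n\sum_Am_A\asymp1$, as the sets of size $p+1$ show. Part (a) follows from Theorem~\ref{thm:law}(b) and (c).

\paragraph{Step 2: amplification.}
Let $t_1\ge1$ be the first round that is not regular. Let $\Delta_t$ be the largest value of $\log(w_j^t/w_{j'}^t)$ with $j,j'$ both in $S$ or both outside $S$. Let $g_t$ be its smallest value with $j\in S$ and $j'\notin S$.

We have $\Delta_0=0$. Lemma~\ref{lm:square}(iii) and $V\prec1$ give $g_1\ge s_1-2\nu$. In a regular round with $g_t\ge0$, parts (i) and (ii) of the lemma give
\[
\Delta_{t+1}\le(2+Cd^{-c})\Delta_t+2\nu,\qquad g_{t+1}\ge(2-Cd^{-c})g_t-2\nu .
\]
Since $\nu/s_1\le d^{-\delta/4}$, it follows that
\[
\Delta_t\le4\nu\,2^t,\qquad g_t\ge s_12^t/4\qquad\text{for }1\le t\le\min(t_1,k\log_2d).
\]
Regular rounds have $g_t\le\log d$. Thus $2^{t_1}\le8(\log d)/s_1$, and so
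\[
T:=t_1+1\le(1+\varepsilon)t_\star,\qquad\Delta_{t_1}=o(1).
\]
In round $t_1$, either $m_S>1/2$ or $\max_{j\in S}w_j>d^{-1+\zeta-\eta}$. Indeed, if neither held, the weights outside $S$ would be $(1+o(1))/d$ and those in $S$ would be larger, so the round would be regular.

\paragraph{Step 3: the last update.}
We claim that
\begin{equation}\label{eq:good}
\min_{j\in S}w_j^T\ge d^{-2\delta-3\eta},\qquad\max_{j\notin S}w_j^T\le d^{-1+\eta}.
\end{equation}
All quantities in the next two paragraphs refer to round $t_1$.

If $m_S>1/2$, use \eqref{eq:absorb} together with $I_j\prec w_j\lesssim1/d$ for $j\notin S$.

Suppose instead that $m_S\le1/2$. The weights in $S$ are comparable and $n\mu_S\lesssim1$, so they are $o(1)$. Hence $w_j\asymp1/d$ outside $S$. Counting the sets that contain $j$, as in \eqref{eq:var}, gives $b_j^2\asymp n/d^{p+2}\asymp d^{-1-\zeta}$ for $j\notin S$. For $j\in S$, the sets made of $j$ and $p$ coordinates outside $S$ give
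\[
b_j^2\gtrsim\frac{d^p}n\min(1,nw_jd^{-p})^2\gtrsim d^{-1+\zeta-2\eta}.
\]
The $b_j$ with $j\in S$ are comparable, because exchanging two elements of $S$ changes each $m_A$ by a bounded factor. By \eqref{eq:rel}, $b_j^2\lesssim I_j\le d^{\eta/2}b_j^2$ for every $j$. Normalizing gives $w_j^T\gtrsim d^{-\eta/2}\min(1,b_j^2d^\zeta)$ on $S$, and $w_j^T\lesssim d^{-1+\eta/2}$ outside $S$. Since $2\zeta-1=-2\delta$, this proves \eqref{eq:good}.

\paragraph{Step 4: prediction.}
By \eqref{eq:good} and the choice of $\eta$, round $T$ has $n\mu_S\ge d^\delta$, and so $1-m_S\lesssim d^{-\delta}$. By \eqref{eq:var}, $\|m\|^2/n\lesssim d^{-\zeta+(p+1)\eta}$. Theorem~\ref{thm:law}(b) proves part (b).

By \eqref{eq:absorb} and induction, $n\mu_S\ge d^\delta$ in all later rounds up to $d$. The noiseless bound in Theorem~\ref{thm:law}(b) proves part (c). \qed

\subsection{Proof of Theorem~\ref{thm:stall}}
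Suppose all weights lie in $[1/(2d),2/d]$, as they do at $t=0$. Then $q_j\lesssim1/d$ and $m_S\lesssim1/d$, while $m_A=1-o(1)$ for $|A|\le p$. Therefore
\[
\sum_{A\ni j}m_A^2=(1+o(1))\binom{d-1}{p-1}+O(n^2/d^{p+2}).
\]
Since $\gamma<p+1/2$, the second term is negligible, and $d^{p-1}/n\gg d^{-2}$. Thus $F_j=(1+o(1))\frac Vn\binom{d-1}{p-1}$, uniformly in $j$.

As $p\ge2$, we have $nF_j\gtrsim d$. By \eqref{eq:rel}, the next weights are all $(1+o(1))/d$, so the assumption propagates. Theorem~\ref{thm:law}(b) and \eqref{eq:var} then bound $\|f_t\|$. \qed

\section{Proof of Theorem~\ref{thm:narrow}}
\paragraph{Step 1: a deterministic expansion.}
Let $D_j=\diag(x_{1j},\dots,x_{nj})$. From \eqref{eq:fit},
\[
I_j=\frac{w_j^2}n\|KD_j\alpha\|^2 .
\]
Write $K=I+E$, and let $\kappa\ge\|E\|$ be the largest row sum of $E$. Put $U_j=\frac1ny^\top D_jED_jy$. Since $\|y\|^2=n$, a Neumann expansion gives, for small $\kappa$,
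\[
(1+\lambda)^2I_j/w_j^2=1-\frac{2\,y^\top Ey}{n(1+\lambda)}+2U_j+O(\kappa^2).
\]
The second term does not depend on $j$. So, as long as $\kappa$ stays small, $w_j^t$ is proportional to $\exp(z_j^t)$, where
\begin{equation}\label{eq:z}
z^0=0,\qquad z^{t+1}=2z^t+e^t,\qquad e_j^t=2U_j^t+O(\kappa_t^2),\qquad|e_j^t|\le C\kappa_t .
\end{equation}

\paragraph{Step 2: three events.}
Let $\theta=\tanh(d^{-1/2})$, and let $Z\asymp e^{-\sqrt d}$ be the constant in \eqref{eq:mercer} at $w^0$. Put $s=2(n-1)Z\theta^{k-1}$ and $\epsilon=d^{-\min(\delta,1)/2}$. With probability tending to one:
\begin{itemize}
\item[(E1)] $|\sum_{j\notin S}x_{ij}x_{i'j}|\le C\sqrt{d\log d}$ for all $i\ne i'$;
\item[(E2)] each of the $2^k$ sign patterns on $S$ occurs at least $n/2^{k+1}$ times;
\item[(E3)] $2U_j^0=s(\one_{j\in S}+O(\epsilon))$ for all $j$.
\end{itemize}
The first two follow from Hoeffding's inequality.

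For the third, write $nU_j^0=2\sum_{i'<i}g(x_i\odot x_{i'})$, where $\odot$ is the coordinatewise product and
\[
g(u)=Z\chi_S(u)\,u_j\prod_l(1+\theta u_l).
\]
The mean of $g$ is $Z\theta^{k-1}$ for $j\in S$ and $Z\theta^{k+1}$ otherwise. Also $\E|g/Z|^r\le e^{r^2d\theta^2/2}\le e^{r^2/2}$.

Given $x_i$, the points $x_i\odot x_{i'}$ with $i'<i$ are iid uniform. The sums $\sum_{i'<i}(g(x_i\odot x_{i'})-\E g)$ are martingale differences in $i$. Two applications of Burkholder's inequality show that $(U_j^0-\E U_j^0)/Z$ has bounded moments of every order. Since $s/Z\gtrsim d^\delta$, Markov's inequality and a union bound give (E3).

The rest of the proof is deterministic on these events, which is why the data can be reused.

\paragraph{Step 3: amplification.}
Let $B_t=\sum_{j\notin S}w_j^t$, and let $t_1$ be the first round with $B_t\le\log^2d$. We prove by induction that
\begin{equation}\label{eq:ind}
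z_j^t=(2^t-1)s\,\one_{j\in S}+O(2^ts\epsilon)\qquad\text{for }t\le t_1 .
\end{equation}
Suppose \eqref{eq:ind} holds in a round $r<t_1$. Some weight outside $S$ exceeds $1/d$, and all weights are at most $\sqrt d$. Hence $2^rs=O(\log d)$. The weights outside $S$ therefore agree up to a factor $1+O(\epsilon\log d)$. By (E1), $\kappa_r\le ne^{-B_r/2}=d^{-\omega(1)}$, so \eqref{eq:z} applies.

If also $2^rs\le1/d$, each entry of $E$ is within a factor $1+O(\sqrt d\,2^rs)$ of its initial value. By (E1), $\kappa_0\le nZ\sqrt d\le d^ks$.

Now write $2^{-t}z^t=\sum_{r<t}2^{-r-1}e^r$, and split the rounds into three ranges.
\begin{itemize}
\item If $r\le d^{1/4}$, then $e_j^r=s(\one_{j\in S}+O(\epsilon))$. This follows from (E3), because $\kappa_0\sqrt d\,2^rs+\kappa_0^2=o(s\epsilon)$.
\item If $r>d^{1/4}$ and $2^rs\le1/d$, then $|e_j^r|\le Cd^ks$. These rounds contribute $O(2^{-d^{1/4}}d^ks)=o(s\epsilon)$.
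\item The rounds with $2^rs>1/d$ contribute at most $ds\cdot d^{-\omega(1)}=o(s\epsilon)$.
\end{itemize}
Since $2^{-d^{1/4}}=o(\epsilon)$, this proves \eqref{eq:ind}, with an implied constant determined by (E3).

It follows that $t_1$ is finite and $2^{t_1}s=O(\log d)$. Also $2^{t_1}s\ge1$, since otherwise $B_{t_1}\asymp\sqrt d$. Thus $t_1=\sqrt d/\ln2+O(\log d)$. In round $t_1$, the weights in $S$ are of order $\sqrt d$. The others agree up to a factor $1+O(\epsilon\log d)$ and have sum $B\le\log^2d$.

\paragraph{Step 4: one more update.}
Consider round $t_1$. By (E1), $K_{ii'}=e^{-B}(1+o(1))$ for distinct examples with the same pattern on $S$. For different patterns, $K_{ii'}\le e^{-c\sqrt d}$. Put $N=1+ne^{-B}$. Then $\|K\|\lesssim N$, and $y^\top Ky\gtrsim nN$ by (E2). Hence
\[
y^\top K\alpha\ge\frac{y^\top Ky}{\|K\|+\lambda}\gtrsim n,\qquad\text{and so}\qquad\|K\alpha\|^2\asymp n .
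\]
For $j\in S$, we have $\|KD_j-D_jK\|\le2ne^{-c\sqrt d}$. Since $\|\alpha\|\le\sqrt n/\lambda$, it follows that $I_j\asymp w_j^2\asymp d$.

Let $\|f\|_{\mathcal H}^2=\alpha^\top K\alpha$ be the squared RKHS norm. The fit minimizes $\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$. Comparing with the functions $0$ and $\chi_S$ gives
\begin{equation}\label{eq:obj}
\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2\le\min(n,\lambda/\mu_S)\lesssim\min(n,e^B).
\end{equation}
Here we used
\[
\mu_S=\prod_{j\in S}\frac{1-e^{-2w_j}}2\prod_{j\notin S}\frac{1+e^{-2w_j}}2\gtrsim e^{-B}.
\]
Thus $\alpha^\top K\alpha\lesssim n/N$.

The matrix $D_jKD_j$ is the Gram matrix of the kernel with eigenvalues $\mu_{A\triangle\{j\}}\le\mu_A/\theta_j$. So $D_jKD_j\preceq K/\theta_j$. For $j\notin S$ we have $w_j\le1$, and therefore
\[
I_j\le\frac{w_j^2}{n\theta_j}\|K\|\,\alpha^\top K\alpha\lesssim w_j .
\]
After normalization, in round $T=t_1+1$ the weights in $S$ are still of order $\sqrt d$, and $B_T\lesssim(\log^2d)/\sqrt d$.

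\paragraph{Step 5: prediction.}
The bound \eqref{eq:obj} also holds in round $T$, where its right side is $O(1)$. Fix any $x$ in the cube. By (E2), some training point $x_i$ has the same pattern on $S$ as $x$ and satisfies $|f_T(x_i)-y_i|=O(n^{-1/2})$. Then $y_i=\chi_S(x)$, and
\[
|f_T(x)-f_T(x_i)|^2\le\|f_T\|_{\mathcal H}^2\,\big(2-2K_{w^T}(x,x_i)\big)\lesssim B_T=o(1).
\]
Both bounds are uniform in $x$, which proves the theorem. \qed

\end{document}
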